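# Path-Specific Effects with Continuous Variables: The Recanting Hull Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

On finite domains, controlled experiments determine a path-specific effect exactly when the graph has no recanting district. We show that this condition is insufficient when some variables are continuous and neither positivity nor continuity is assumed, and we find its replacement. Every district has a *hull*, a set of nodes computable in polynomial time. Take any finite acyclic graph with hidden confounders and any mix of discrete and real vector-valued variables. Over models whose mechanisms are piecewise analytic in the observed parents, a path-specific effect is experimentally identifiable if and only if no hull is recanting. For arbitrary Borel mechanisms the condition is always necessary, and we prove it sufficient in two broad classes of graphs. The underlying theorem says that, in these settings, hulls replace districts as the parts from which a causal model can be reassembled. It also decides when static experiments determine the effects of dynamic policies.

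## 1 Introduction

A path-specific effect measures the influence that a treatment transmits along chosen causal paths [10]. It is a counterfactual quantity, so even unlimited experimentation may fail to determine it.

Avin, Shpitser and Pearl [1] proved that in Markovian models with finite domains the only obstacle is a *recanting witness*. Hidden confounders and infinite domains were among the extensions they left open. Shpitser [12] treated hidden confounders with the *recanting district* criterion. Complete algorithms now also cover conditional path-specific effects [8], conjunctions of counterfactual events [13], and nested counterfactuals under restricted experiments [5]. Recent work uses additional information, such as proxies, to go beyond these criteria [2].

The complete criteria rest on the factorization of a model into districts, also called c-components, due to Tian and Pearl [14]. The factorization multiplies probability mass functions. For continuous variables it is customary to substitute densities and assume positivity. But experiments on finite domains need no positivity, and positivity fails whenever, say, a protocol computes a dose from a measurement.

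Gill and Robins [6] pointed out that the g-formula can be ambiguous for continuous variables, and supplied continuity conditions that remove the ambiguity. Theirs is the closest earlier work on the difficulty studied here. We ask for which graphs no such condition is needed. This is a question of uniqueness, distinct from the instability of quantities that are already identified [4, 7].

### 1.1 A Motivating Example

Let $Z$ indicate whether a drug is given, $L$ be a laboratory measurement, $B$ an antibiotic dose, and $Y$ survival. A hidden trait $U$ affects both $L$ and $Y$. The edges are

$$Z\to L\to B\to Y,\qquad Z\to B,\qquad Z\to Y,\qquad L\to Y,\qquad L\leftarrow U\to Y.$$

We want the probability of survival when the drug is given, but the dose is chosen by the rule used for untreated patients. This blocks the edge $Z\to B$, and is the effect studied in [9]. The district $\{L,Y\}$ receives $Z=1$ and the district $\{B\}$ receives $Z=0$, so neither recants.

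Now let $U$ be uniform on $[0,1]$, and consider two models indexed by $\sigma\in\{0,1\}$:

$$Z=0,\qquad L=U,\qquad B=(1-Z)L,\qquad Y=\sigma Z\,\mathbf 1[B=U].$$

In any experiment with $Z=1$ the dose is a constant, which almost surely differs from $U$. In any experiment with $Z=0$ the value of $\sigma$ is irrelevant. The models therefore agree on every interventional distribution. Yet blocking $Z\to B$ gives $B=U$, so the survival probability is $0$ in one model and $1$ in the other.

One might suspect that every continuous path leaving a district and returning to it causes this problem. Consider instead

$$L\leftarrow U_1\to W\leftarrow U_2\to K,\qquad L\to B\to K\to Y\leftarrow W,\qquad B\leftarrow Z\to K, \tag{1}$$

with $L,W,B,K$ continuous and $Z\to B$ blocked. Our results show that this effect is identifiable for all Borel mechanisms. They also show that it ceases to be identifiable when the edge $L\to K$ is added, although the districts stay the same.

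### 1.2 Outline and Discussion of the Approach

In the first example, $Y$ receives information about $U$ by two routes and can compare the copies. It can therefore detect an intervention on either route. The *hull* of a district consists of the district and the nodes that such comparisons can force an experimenter to leave alone. Section 3 defines it.

Section 4 constructs models whose difference is invisible unless an entire hull runs undisturbed. Section 5 proves the converse, under the assumptions stated in the abstract: the behavior of each hull under experiments determines the joint distribution of the whole system. The two results together give the criterion.

The converse is the harder direction. Inputs to a hull can depend on the hull's own outputs, and the resulting joint distribution can be singular with respect to every available experiment. We exchange districts between two models one at a time, and approximate the feedback by finite-valued rules that preserve the exact relations a mechanism might test.

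Several ingredients have precedents. Parity models are standard in completeness proofs [13]. Lemma 3 is a form of the cut-and-paste property of communication protocols [3]. Finite approximation of feedback is familiar in stochastic control [11]. Recovering a function on a null set through continuity in a suitably chosen metric is the theme of virtual continuity [17].

## 2 Preliminaries

### 2.1 Causal Models

A *causal graph* $G$ is a finite directed acyclic graph on observed nodes $\mathbf V$ and parentless exogenous nodes $\mathbf U$. Each observed node has an exogenous parent of its own, may share others, and is marked *discrete* or *continuous*.

The *districts* are the connected components of $\mathbf V$ under the relation of sharing an exogenous parent. For $C\subseteq\mathbf V$, we write $G[C]$ for the subgraph on $C$ and its exogenous parents.

**Definition 1 (model).** A model on $G$ gives each discrete node a domain contained in $\mathbb N$, and each continuous node a domain $\mathbb R^d$, where $d\ge1$ may depend on the node. The exogenous variables are independent and take values in Polish spaces. Each observed $W$ is a Borel function $f_W$ of its parents. A function may ignore some of its arguments.

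The word "continuous" describes only the domain. Distributions need not have densities.

We use the globally subanalytic sets, which we call *definable*. They form an o-minimal structure containing the semialgebraic sets and the graphs of analytic functions restricted to compact boxes [15]. We need the following facts [16, Chapters 3 and 4]:

- Definable sets are Borel, and are closed under finite Boolean operations, products and projections.
- A definable function is continuous on each piece of some finite definable partition of its domain.
- Dimension is monotone under inclusion, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.

**Definition 2 (tame model).** A function is *piecewise analytic* if its graph is a countable union of definable sets. A model is *tame* if, for every fixed value of the exogenous variables, each $f_W$ is piecewise analytic in its observed parents.

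Piecewise analytic functions are closed under composition and under fixing arguments. They include analytic functions, thresholds, rounding, maxima, and all functions on countable domains. Tameness places no restriction on the exogenous distributions, and none beyond measurability on how mechanisms vary between individuals.

### 2.2 Kernels and Identifiability

The intervention $do(X=x)$ replaces the functions of the nodes in $X$ by constants. Let $P_*$ be the family of resulting distributions of $\mathbf V$, for every $X\subseteq \mathbf V$ and every $x$.

**Definition 3 (kernel).** For $C\subseteq\mathbf V$, the kernel $Q[C](\cdot\mid x)$ is the distribution of $C$ under $do(\mathbf V\setminus C=x)$. Two kernels are equal if they agree at every $x$.

**Definition 4 (identifiability).** A quantity is $P_*$-identifiable in a class of models on $G$ if any two models in the class with the same domains and the same $P_*$ give it the same value.

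On finite domains, the factorization of [14] reads

$$P(v)=\prod_{D}Q[D](v_D\mid v_{\mathbf V\setminus D}), \tag{2}$$

where $D$ ranges over districts.

## 3 Path-Specific Effects

Fix treatments $\mathbf Z$ and an outcome $Y\notin\mathbf Z$. Each $Z\in\mathbf Z$ has an active value $z$ and a different reference value $z^*$. A *causal path* is a directed path from $\mathbf Z$ to $Y$ that meets $\mathbf Z$ only at its start. Let $\mathbf Y^*$ consist of $Y$ and its observed ancestors in the graph with $\mathbf Z$ deleted.

**Definition 5 (path-specific outcome [10, 12]).** Let $\pi$ be a set of causal paths. For a directed path $p$ in $\mathbf Y^*$ from $W$ to $Y$, define $W[p]$ recursively by evaluating $f_W$ with each observed parent $X$ at the value $X[X\to p]$. For a treatment, $Z[Z\to p]$ is $z$ if that path is in $\pi$, and $z^*$ otherwise. The outcome $Y_\pi$ is the value attached to the trivial path at $Y$.

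The effect subgraphs of [1] are the case where $\pi$ consists of the paths that avoid some blocked edges. The effect itself contrasts $Y_\pi$ with the outcome under $do(\mathbf Z=\mathbf z^*)$. The latter distribution is given by $P_*$, so we study the distribution of $Y_\pi$.

**Definition 6 (recanting set).** A set $C\subseteq\mathbf Y^*$ is *recanting* if one treatment starts two causal paths, one in $\pi$ and one outside it, whose second nodes both lie in $C$.

Applied to single nodes, this gives the criterion of [1]. Applied to districts of $G[\mathbf Y^*]$, it gives that of [12].

Suppose no single node is recanting. Then all causal paths beginning with a given edge $Z\to W$ assign $Z$ the same value, which we call the *label* of the edge. Substituting the labels into the functions of a model $M$ gives a model $M_\pi$ on $G[\mathbf Y^*]$. It is tame if $M$ is.

**Lemma 1.** *Suppose no single node is recanting. Then $Y_\pi$ equals the outcome of $M_\pi$. If $C\subseteq\mathbf Y^*$ is not recanting, the kernel $Q[C]$ of $M_\pi$ is determined by the family $P_*$ of $M$.*

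*Proof.* By induction in topological order, $W[p]$ equals the value of $W$ in $M_\pi$ for every $p$. If $C$ is not recanting, one assignment $\mathbf t$ to $\mathbf Z$ matches all labels on edges into $C$. The kernel is then the distribution of $C$ in $M$ under $do(\mathbf Z=\mathbf t,\ \mathbf Y^*\setminus C=x)$. □

The next definition applies to any causal graph.

**Definition 7 (hull).** A *channel* is a directed path
$$U\to W_1\to\cdots\to W_m\to K,\qquad m\ge0,$$
where $U$ is exogenous and $W_1,\dots,W_m$ are continuous. The node $K$ may have either type. The channel is *inside* $T\subseteq\mathbf V$ if all its observed nodes belong to $T$.

A set $T$ is *closed* if, whenever one channel from $U$ to $K$ is inside $T$, every channel from $U$ to $K$ is inside $T$. The *hull* of a district is the smallest closed set containing it.

Hulls exist because $\mathbf V$ is closed and intersections of closed sets are closed. To compute one, start with the district. For each pair $U,K$ joined by a channel inside the current set, add the observed nodes of all channels from $U$ to $K$. Each round consists of reachability computations, and at most $|\mathbf V|$ rounds are needed.

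Only continuous nodes are ever added. If all variables are discrete, or if the district is a single node, the hull is the district itself.

## 4 Problematic Models

We first record the known obstruction from [1] in the form we need. Sums of bits are taken modulo 2. A real coordinate is read as the bit $1$ if it equals $1$, and as $0$ otherwise.

**Lemma 2.** *If a single node is recanting, there are tame models indexed by $\sigma\in\{0,1\}$ with the same $P_*$ and with $Y_\pi=\sigma$.*

*Proof.* Take causal paths $p\in\pi$ and $p'\notin\pi$ that begin with the same edge $Z\to W$. Their common nodes occur in the same order. Change $p$ into $p'$ one segment at a time, between consecutive common nodes. Membership in $\pi$ changes at some step, so we may assume that the two paths separate and rejoin exactly once.

Let $W=\beta+\sigma\mathbf 1[Z=z]$, where $\beta$ is a private fair bit. Let each later node on $p\cup p'$ be the sum of its distinct predecessors on these paths. Make all other nodes constant. Unless it is intervened on, $W$ is a fair bit in every experiment, so $P_*$ does not depend on $\sigma$. But $Y_\pi=(\beta+\sigma)+\beta=\sigma$. □

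The new obstruction generalizes the first example of Section 1.1.

**Theorem 1.** *Let $T$ be the hull of a district $D$ in a causal graph. There are tame models $N^0,N^1$, in which discrete nodes are binary and every observed node carries a bit, such that:*

1. *the kernels $Q[C]$ agree for every $C$ that does not contain $T$;*
2. *without intervention, the bits of the childless nodes sum to $\sigma$ in $N^\sigma$.*

*Proof.* **Keys.** Each exogenous $U$ carries a key $\kappa_U$, uniform on $[0,1]$. A continuous node has a coordinate for its bit, and one key coordinate for each $U$ that has a channel to it. A node thus receives copies of keys from its exogenous parents and its continuous parents.

The node *passes* if all the copies lie in $[0,1]$ and all copies of the same key agree. A continuous node that passes writes the common values into its key coordinates. One that fails writes $-1$ into all of them.

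**Shares.** Each $U$ with children in $D$ also carries one bit $\beta_{U,W}$ for each child $W$. These bits are uniform subject to summing to zero, and are independent of the keys. Fix $W_0\in D$ and put
$$a_W=\sum_{U\to W}\beta_{U,W}+\sigma\mathbf 1[W=W_0],\qquad W\in D.$$
Since $D$ is connected through its exogenous parents, $(a_W)_{W\in D}$ is uniform on the binary vectors with sum $\sigma$. Every proper subvector is therefore uniform, whatever $\sigma$ is.

**Bits.** Each observed node that has children designates one of them. The bit of $W$ is the sum of the bits of the nodes that designate it, plus $a_W$ if $W\in D$ and $W$ passes. All these functions are semialgebraic. Without intervention every node passes, which proves (2).

For (1), apply $do(\mathbf V\setminus C=x)$, and let $T^\circ$ be the set of nodes in $C$ that pass. It depends only on $x$ and the keys. Almost surely no key equals a coordinate of $x$. We claim that $T^\circ$ is then closed.

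Suppose a channel from $U$ to $K$ is inside $T^\circ$. It delivers $\kappa_U$ to $K$. Since $K$ passes, every copy of this key that it receives equals $\kappa_U$. Take any other channel from $U$ to $K$, and let $X$ be the observed node preceding $K$ on it, if there is one. The $U$-coordinate of $X$ is $\kappa_U$, so $X$ was not intervened on and did not fail. Hence $X\in T^\circ$, and all the copies that $X$ receives also equal $\kappa_U$. Continuing backward puts the entire channel inside $T^\circ$.

If $D\subseteq T^\circ$, closedness would give $T\subseteq T^\circ\subseteq C$, contrary to assumption. Thus, conditional on the keys, the observations use only a fixed proper subvector of the shares. Their distribution does not depend on $\sigma$. □

The construction also has a finite consequence. If the keys are uniform on $k$ values, the argument fails with probability at most $|\mathbf U||\mathbf V|/k$ per experimental unit. Distinguishing the models with probability $2/3$ by experiments that disturb $T$ then takes $\Omega(k)$ units for a fixed graph, even when the experiments are chosen adaptively.

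## 5 Main Result

**Definition 8 (recanting hull criterion).** The triple $(\mathbf Z,Y,\pi)$ satisfies the recanting hull criterion if some hull in $G[\mathbf Y^*]$ is recanting.

When $\pi$ is specified by blocked edges, this can be checked in polynomial time by reachability.

The *inputs* of a hull are the observed parents of its members that lie outside it. The following condition will let us dispense with tameness.

**Definition 9 (simple district).** A district is *simple* if either:

- **(a)** one exogenous variable is a parent of all its members; or
- **(b)** the continuous inputs of its hull, if any, lie on one directed path consisting of continuous nodes.

Condition (a) covers Markovian graphs and all districts of size two. Condition (b) covers the usual longitudinal graphs, in which every variable is a parent of every later one, with any pattern of confounding.

We now set up the lemmas, whose proofs are in the Appendix. Let $M^1,M^2$ be models on one graph, with the same domains and the same kernel on every hull. A *hybrid* takes the functions and exogenous variables of each district from one of the two models, keeping the exogenous variables of different districts independent.

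Fix a district $D$ with hull $T$, and two hybrids $H^1,H^2$ that differ only at $D$. Let $\Omega$ be their common vector of exogenous variables belonging to the other districts. Fix a topological order, and list the inputs of $T$ in that order as $R=(R_1,\dots,R_k)$. Write $T(r)$ for the values of the nodes of $T$ under $do(R=r)$. Without intervention, $T=T(R)$.

**Lemma 3.** *For every $r$, the pair $(\Omega,T(r))$ has the same distribution in $H^1$ and $H^2$.*

Thus the two versions of $D$ agree under constant inputs, even for an observer who sees all the other exogenous variables. We must pass from constant inputs to actual ones.

Let $T_{[j]}$ be the members of $T$ that precede $R_{j+1}$, with $T_{[k]}=T$. Under $do(R=r)$ they depend on $r$ only through $r_{\le j}$. A Borel map $\varphi$ from values of $R_{\le j}$ to such values is *triangular* if its $i$th component depends only on $r_{\le i}$. Unless stated otherwise, probabilities below refer to the equal mixture of $H^1$ and $H^2$.

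Call $T$ *stable* if for each $j$ there is a Borel map $\gamma_j$ into a separable metric space such that, for every sequence of triangular maps $\varphi^n$,

$$\gamma_j(\varphi^n(R_{\le j}))\to\gamma_j(R_{\le j})
\quad\Longrightarrow\quad
T_{[j]}(\varphi^n(R_{\le j}))\to T_{[j]}. \tag{3}$$

Both convergences are in probability.

**Lemma 4.** *If both models are tame, or if $D$ satisfies (b), then $T$ is stable.*

**Lemma 5.** *If $T$ is stable, then $\mathbf V$ has the same distribution in $H^1$ and $H^2$.*

**Lemma 6.** *If $D$ satisfies (a), then $\mathbf V$ has the same distribution in $H^1$ and $H^2$.*

Lemma 4 says that a closed set cannot detect sufficiently careful perturbations of its inputs. Lemma 5 uses this to reduce feedback to finitely many static experiments. We obtain the following replacement for (2).

**Theorem 2 (hull decomposition).** *Let two models on a causal graph have the same domains and the same kernel on every hull. If both are tame, or if every district is simple, then they have the same distribution of $\mathbf V$.*

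*Proof.* Pass from one model to the other by changing one district at a time. Hybrids of tame models are tame. By Lemmas 4–6, no step changes the distribution of $\mathbf V$. □

Theorem 1 shows that this is exact. In either setting of Theorem 2, let $\mathcal K$ be a family of node sets closed under taking subsets. The kernels $\{Q[C]:C\in\mathcal K\}$ determine the joint distribution if and only if $\mathcal K$ contains every hull.

**Theorem 3.** *If the recanting hull criterion holds, the distribution of $Y_\pi$ is not $P_*$-identifiable, even among tame models. Two tame models with the same $P_*$ give some event concerning $Y_\pi$ probabilities $0$ and $1$.*

*Proof.* If a single node is recanting, use Lemma 2. Otherwise the edge labels are defined. Let $T$ be a recanting hull, belonging to a district $D$, and construct $N^0,N^1$ on $G[\mathbf Y^*]$ as in Theorem 1. Extend these models to $G$ by making all remaining nodes constant. Add one requirement for passing: every treatment parent must equal the label of its edge.

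In any experiment, the nodes of $\mathbf Y^*$ that are not intervened on and that pass almost surely form a closed set, by the same argument as before. This set cannot contain $T$, because one treatment would need two values. It therefore does not contain $D$, and the experiment's distribution does not depend on $\sigma$.

Substituting the labels recovers $N^\sigma$. Since $Y$ is the only childless node of $G[\mathbf Y^*]$, Lemma 1 shows that the bit of $Y_\pi$ is $\sigma$. □

**Theorem 4.** *If no hull of $G[\mathbf Y^*]$ is recanting, the distribution of $Y_\pi$ is $P_*$-identifiable among tame models. If, in addition, every district of $G[\mathbf Y^*]$ is simple, it is $P_*$-identifiable among all models.*

*Proof.* Every node of $\mathbf Y^*$ lies in a hull, so no single node is recanting. By Lemma 1, $P_*$ determines the kernel of each hull in $M_\pi$. By Theorem 2, these kernels determine the joint distribution of $M_\pi$, and hence that of $Y_\pi$. □

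In the first example of Section 1.1, the channel $U\to Y$ is inside $\{L,Y\}$. If $L$ and $B$ are continuous, the channel $U\to L\to B\to Y$ brings $B$ into the hull, which then recants. If either is discrete, the effect is identifiable for all Borel mechanisms.

In graph (1), the district $\{L,W,K\}$ is closed and its only input is $B$. Every district is simple and no hull recants. Adding $L\to K$ puts the channel $U_1\to L\to K$ inside the district. This forces $B$ into the hull and destroys identifiability.

The decomposition also applies to dynamic policies. A *policy* replaces the functions of certain action nodes, other than $Y$, by known functions of specified observed variables and private randomizers. Let $G'$ be the resulting graph, assumed acyclic, restricted to $Y$ and its ancestors.

**Corollary 1.** *The following are equivalent.*

1. *Among tame models, for every tame policy with the specified inputs, $P_*$ and the policy determine the resulting distribution of $Y$.*
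2. *In $G'$, no action lies in the hull of a district other than its own.*

*Proof.* Each action in $G'$ is its own district and hull, and the policy gives its kernel. Under (2), all other hulls avoid the actions, so $P_*$ gives their kernels. Theorem 2 yields (1).

If (2) fails, apply Theorem 1 to the offending district of $G'$. The functions at the actions do not involve $\sigma$, and we take them as the policy. In the original models, make the actions and the nodes outside $G'$ constant. Every experiment then holds a member of the hull constant, so the two families $P_*$ agree. Under the policy, the bit of $Y$ is $\sigma$. □

## 6 Conclusions

For piecewise analytic mechanisms with discrete and vector-valued variables, recanting hulls are the only obstacle to experimental identification of path-specific effects, in every finite acyclic graph. The criterion reduces to the recanting district criterion when all variables are discrete, and to the recanting witness criterion when there is no confounding.

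Three questions remain. For arbitrary Borel mechanisms, we have proved sufficiency only when all districts are simple, and we do not know whether it holds otherwise. Our general counterexamples use vector-valued nodes, so more effects may be identifiable among tame models whose continuous nodes are all scalar. Finally, Theorem 4 establishes uniqueness and does not supply an estimator.

## 7 Appendix: Proofs

We keep the notation of Section 5.

### Proof of Lemma 3

Fix $r$, and let $t_j$ be the first $j$ values of $T(r)$. By hypothesis, $t_j$ has the same distribution $p_j$ in $M^1$ and $M^2$. Let $U_E$ be the exogenous vector of district $E$, and let $i(E)$ be the model from which a given hybrid takes $E$.

We claim that there are probability kernels $\lambda^i_{E,j}$, not depending on the hybrid, such that in every hybrid the distribution of $(t_j,(U_E)_E)$ is

$$p_j(dt)\prod_E\lambda^{i(E)}_{E,j}(du_E\mid t). \tag{4}$$

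For $j=0$ this is independence. Assume (4), and let the next node belong to $E$. Its value is a function of $(t_j,U_E)$, and that function depends only on $i(E)$. The distribution of $(t_{j+1},U_E)$ is therefore the same as in $M^{i(E)}$. Disintegrate it as $p_{j+1}\lambda^{i(E)}_{E,j+1}$.

Given $t_j$, the other exogenous vectors are mutually independent and independent of $U_E$, and hence of the new value. Their kernels can be left unchanged. This proves (4) for $j+1$.

Taking $j=|T|$ and integrating out $U_D$ proves the lemma. □

### What a closed set can compare

For $K\in T$, let $T_K$ consist of $K$ and the nodes that reach $K$ by a directed path in $T$ whose nodes before $K$ are all continuous. Let $U_K$ be the exogenous parents of $T_K$, and let $R_K$ be its continuous parents outside $T$. Every continuous parent of $T_K$ that lies in $T$ belongs to $T_K$. Composing the functions of $T_K$ therefore gives, in each hybrid,

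$$K(r)=F_K(r_K,s,U_K), \tag{5}$$

where $s$ lists the values of the discrete parents of $T_K$ in that run. These parents precede $K$ and lie in $T\cup R$. In a tame hybrid, $F_K(\cdot,s,u)$ is piecewise analytic for all $s,u$.

We also use a *frozen* system. For an assignment $s$ to all discrete nodes, let $\mathbf V^s$ be the values obtained when every function reads $s$ in place of its discrete parents. Each $W^s$ depends only on exogenous variables that have a channel to $W$. By induction in topological order, the discrete part of $\mathbf V^s$ equals $s$ exactly when the discrete part of $\mathbf V$ does, and then $\mathbf V^s=\mathbf V$. Thus

$$P(\mathbf V\in A)=\sum_sP(\mathbf V^s\in A,\ \text{the discrete part of }\mathbf V^s\text{ is }s). \tag{6}$$

**Claim 1.** *There is no channel from $U_K$ to a member of $R_K$. Moreover, let $B$ be any set of observed nodes with no channel from $U_K$ to a continuous member of $B$. In either hybrid, the distribution of $(B,U_K)$ is absolutely continuous with respect to the product of its marginals.*

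*Proof.* Each $U\in U_K$ has a channel to $K$ inside $T$. A channel from $U$ to a member of $R_K$ would extend to a channel to $K$ that is not inside $T$. This contradicts closedness.

On the event that the discrete nodes equal $s$, the discrete members of $B$ are constant and its continuous members equal their frozen values. The vector of these constants and frozen values is independent of $U_K$. Call its distribution $\mu_s$, and let $\lambda$ be the distribution of $U_K$. Then
$$P((B,U_K)\in A)\le\sum_s(\mu_s\otimes\lambda)(A).$$
So $(B,U_K)$ has a density $f$ with respect to $\mu\otimes\lambda$, where $\mu$ is a mixture of the $\mu_s$ with positive weights. The marginal density of $B$ is $\int f\,d\lambda$, and $f$ vanishes almost everywhere on the set where this integral does. The claim follows. □

**Claim 2.** *For each probability measure $\mu$ on $\mathbb R^d$ there is a Borel labelling $\ell:\mathbb R^d\to\mathbb N$ with the following property. For every piecewise analytic $F$ on $\mathbb R^d$ and $\mu$-almost every $r$, the restriction of $F$ to $\{r':\ell(r')=\ell(r)\}$ is continuous at $r$.*

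*Proof.* For $a=0,\dots,d$, choose a countable union $A_a$ of definable sets of dimension at most $a$ that has the largest possible measure. The maximum is attained because such unions are closed under countable unions. Take $A_d=\mathbb R^d$. Every definable set of dimension at most $a$ is then null outside $A_a$.

Label $r$ by the pair $(a,S)$, where $a$ is least with $r\in A_a$, and $S$ is the first set containing $r$ in the list defining $A_a$. There are countably many labels.

Given $F$, cover $\mathbb R^d$ by countably many definable sets $C$ on each of which $F$ is continuous. Let $r\in C$ have label $(a,S)$. If $r\notin\overline{S\setminus C}$, then $F|_S$ is continuous at $r$. Otherwise
$$r\in\overline{S\setminus C}\setminus(S\setminus C).$$
This set is empty if $a=0$. If $a>0$, it has dimension less than $a$ and so is null outside $A_{a-1}$. Since $r\notin A_{a-1}$, the exceptional points lie in a countable union of null sets. □

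### Proof of Lemma 4

We include $r_{\le j}$ itself as a component of $\gamma_j$. It then suffices to choose the other components so that the left side of (3) implies

$$F_K(\varphi^n(R_{\le j})_K,s,U_K)\to F_K(R_K,s,U_K) \tag{7}$$

in probability, for each hybrid, each $K\in T_{[j]}$ and each fixed $s$. To see that this suffices, proceed through $T_{[j]}$ in topological order. The discrete inputs and the earlier discrete nodes take their unperturbed values with probability tending to one. There are countably many $s$, so (5) and (7) give convergence at $K$. If $R_K$ is empty, (7) is trivial.

*Tame models.* Apply Claim 2 to the distribution of $R_K$ in the mixture, obtaining $\ell_K$. Include every $\ell_K(r_K)$ in $\gamma_j$, with the discrete metric.

Fix a hybrid and $s$. Consider the pairs $(r,u)$ for which $F_K(\cdot,s,u)$, restricted to the label class of $r$, is discontinuous at $r$. This set is obtained from projections of Borel sets by countable unions and intersections, so it is universally measurable. By Claim 2, its section at each $u$ is null. By Fubini's theorem and Claim 1, the actual pair $(R_K,U_K)$ almost surely avoids it.

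Every subsequence has a further subsequence along which the left side of (3) converges almost surely. Along it, the perturbed inputs converge to $R_K$ and eventually have the same label. This proves (7).

*Condition (b).* For each hybrid, $K$ and $s$, include in $\gamma_j$ the map
$$r\mapsto F_K(r_K,s,\cdot).$$
Its values lie in the space of measurable functions of $U_K$, modulo null sets, with metric $E\min(1,|f-f'|)$. This space is separable, and the map is Borel by Fubini's theorem. Countably many such maps can be combined using a product metric.

Let $R_i$ be the last member of $R_K$. By (b), each earlier continuous input reaches $R_i$ through continuous nodes. A channel from $U_K$ to any of them would extend to $R_i$, which Claim 1 forbids. Claim 1 therefore applies to $B=R_{\le i}$.

By triangularity, $\varphi^n(R_{\le j})_K$ depends only on $R_{\le i}$. If $R_{\le i}$ and $U_K$ were independent, (7) would follow from the left side of (3) by conditioning on $R_{\le i}$. Convergence in probability passes to an absolutely continuous measure, so (7) holds under the actual distribution. □

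### Proof of Lemma 5

**Claim 3.** *Let $X,X'$ take values in Polish spaces, let $g$ be a Borel map into a separable metric space, and let $\varepsilon>0$. There are finitely many Borel maps $\psi_1,\dots,\psi_m$ such that, with probability greater than $1-\varepsilon$,*
$$\min_{a\le m}\ \operatorname{dist}\big(g(X,\psi_a(X)),\,g(X,X')\big)<\varepsilon.$$

*Proof.* Represent the conditional distribution of $X'$ given $X$ as that of $\psi(X,\xi)$, with $\psi$ Borel and $\xi$ uniform. Take independent uniforms $\xi_1,\xi_2,\dots$. Given $X$, the points $g(X,X')$ and $g(X,\psi(X,\xi_a))$ are independent and identically distributed in a separable space. The first is therefore almost surely in the closure of the others. Choose $m$ large, and fix $\xi_1,\dots,\xi_m$ by Fubini's theorem. □

Put $O_j=(\Omega,T_{[j-1]})$. Without intervention, $R_{\le j}$ is a Borel function of $O_j$, and it is the same function in both hybrids. Indeed, $O_j$ supplies the earlier nodes of $D$, and all other nodes have common functions and exogenous variables.

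A *controller* is a list of Borel functions $c_j$, each with finite range. In the controlled run, the nodes of $T$ follow their own functions, and each input is set in turn to $\hat R_j=c_j(\hat O_j)$. Hats denote values in the controlled run, which uses the same exogenous values as the actual run.

**Step 1: controlled runs agree.** By induction in topological order, the controlled inputs equal $r$ exactly when the run under $do(R=r)$ satisfies $c_j(O_j(r))=r_j$ for all $j$. In that case the two runs coincide on $T$. Hence

$$P((\Omega,\hat T)\in A)=\sum_rP\big((\Omega,T(r))\in A,\ c_j(O_j(r))=r_j\text{ for all }j\big).$$

The sum is finite. By Lemma 3 it has the same value in both hybrids.

**Step 2: controllers approximate the inputs.** We prove the following by induction on $j$.

> For every Borel map $g$ from values of $R_{\le j}$ into a separable metric space, and every $\varepsilon>0$, there are a controller $c_1,\dots,c_j$ and a triangular map $\varphi$ such that, with probability at least $1-\varepsilon$,
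> $$\hat R_{\le j}=\varphi(R_{\le j})\quad\text{and}\quad\operatorname{dist}\big(g(\hat R_{\le j}),g(R_{\le j})\big)<\varepsilon.$$

There is nothing to prove for $j=0$. For $j>0$, apply Claim 3 to $(R_{<j},R_j)$. Let $\nu(R_{\le j})$ be the first index attaining the minimum.

The index $\nu$ is a Borel function of $O_j$. By inner regularity, its level sets contain disjoint compact sets whose union has probability greater than $1-\varepsilon$. Let $\tilde\nu(o)$ be the index of the nearest of these sets, with ties broken by order. At every point of their union, $\tilde\nu$ equals $\nu$ and is locally constant.

Apply the induction hypothesis, with tolerance $\delta$, to
$$g'(r_{<j})=\Big(\gamma_{j-1}(r_{<j}),\ \big(g(r_{<j},\psi_a(r_{<j}))\big)_{a\le m}\Big),$$
using the maximum metric. As $\delta\to0$, stability gives $\hat O_j\to O_j$ in probability. Extend the controller and the triangular map by
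$$\hat R_j=\psi_{\tilde\nu(\hat O_j)}(\hat R_{<j}),\qquad
\varphi_j(r_{\le j})=\psi_{\nu(r_{\le j})}\big(\varphi_{<j}(r_{<j})\big).$$
The first expression is a function of $\hat O_j$ with finite range, because $\hat R_{<j}$ is.

For small enough $\delta$, the following hold together with probability at least $1-3\varepsilon$:

- the approximation in Claim 3 succeeds;
- $\tilde\nu(\hat O_j)=\nu(R_{\le j})$;
- $\hat R_{<j}=\varphi_{<j}(R_{<j})$, and the error in $g'$ is less than $\varepsilon$.

On this event $\hat R_{\le j}=\varphi(R_{\le j})$, and the triangle inequality bounds the error in $g$ by $2\varepsilon$. Rescaling $\varepsilon$ completes the induction.

**Step 3: the limit.** Take $j=k$, $g=\gamma_k$ and $\varepsilon\to0$. Stability gives $\hat T\to T$ in probability in the mixture, and so in each hybrid. By Step 1, $(\Omega,T)$ has the same distribution in both. Since $D\subseteq T$, the vector $\mathbf V$ is the same Borel function of $(\Omega,T)$ in both hybrids. □

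### Proof of Lemma 6

We first show that $T=T'$, where $T'=\bigcup_{K\in D}T_K$. If $K'\in T'$, then $T_{K'}\subseteq T'$. Suppose a channel to $K'$ is inside $T'$. All channels with the same endpoints are then inside $T$, and hence inside $T_{K'}$. So $T'$ is closed, and minimality gives $T'=T$.

Every continuous input consequently lies in $R_K$ for some $K\in D$. The common exogenous parent of $D$ belongs to $U_K$, so by Claim 1 it has no channel to that input. No other exogenous variable of $D$ has one either, since the common parent could replace it as the start of the channel.

Fix an assignment $s$ to the discrete nodes. Form an input vector from the frozen values of the continuous inputs and the values that $s$ gives the discrete inputs. By the preceding paragraph, this vector is a function $\rho(\Omega)$, the same in both hybrids.

Every exogenous variable can be represented as a Borel function of a uniform point on the circle. We may therefore take $\Omega$ to be uniform on a torus, with one coordinate per variable. For a shift $h$ of the torus and $K\in T$, define
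$$K^{s,h}=F_K\big(\rho(\Omega+h)_K,\ s,\ U_K\big).$$
By (5) and induction, the discrete nodes of $T^{s,h}$ agree with $s$ exactly when those of $T(\rho(\Omega+h))$ do. On this event, which we call $A_{s,h}$, the two vectors coincide.

Let $h$ be uniform and independent of everything else. Then $\Omega+h$ is independent of all the exogenous variables. By Lemma 3, the distribution of $(h,\Omega,T^{s,h})$ restricted to $A_{s,h}$ is the same in both hybrids. This remains true after conditioning on $|h|<\eta$.

By Claim 1, $\rho(\Omega)_K$ does not depend on the coordinates in $U_K$. Thus $K^{s,h}$ is the frozen value $K^s$, evaluated after shifting only the coordinates of $\Omega$ outside $U_K$. Translation on a torus is continuous in measure for every measurable function. Hence $T^{s,h}\to T^s$ in probability as $h\to0$.

Let $\eta\to0$. The distribution of $(\Omega,T^s)$, restricted to the event that the discrete nodes of $T^s$ agree with $s$, is then the same in both hybrids. The vector $\mathbf V^s$ is a common function of $(\Omega,T^s)$. Each term of (6) therefore agrees in the two hybrids, and so does the sum. □
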